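\documentclass[11pt,a4paper]{article}
\usepackage[DIV=13]{typearea}
\usepackage{amssymb,amsmath,amsthm,natbib}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\title{How weak may the signal be? CSS estimation of the fractional unobserved components model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
A fractionally integrated trend of unknown order $d>0$ is observed in white noise, and the parameters are estimated by minimizing the sum of squared exact prediction errors. This paper gives a limit theory for that estimator in which the signal-to-noise ratio may tend to zero along an arbitrary sequence and the shocks are martingale differences with only two moments. One number, an effective sample size $N$, governs the results. If the range searched for $d$ stays away from $1/4$, the estimate of $d$ is consistent and asymptotically normal whenever $N\to\infty$, however slowly. If $N$ is bounded, no estimator is consistent. On the full range $(0,d_{\max}]$, the condition $N/\log n\to\infty$ suffices. The asymptotic variance is explicit and does not depend on the distribution of the shocks. Under four moments a joint limit law for $d$ and both variances is obtained, and under normality the estimator is efficient.

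\paragraph{Keywords.} Conditional sum of squares, long memory, unobserved components, weak identification.

\paragraph{JEL-Classification.} C13, C22.

\section{Introduction}
Daily case counts give a very noisy picture of how fast an infection spreads. To recover the COVID-19 contact rate from such data, \citet{Har21} writes its observed logarithm as a fractionally integrated trend of unknown order $d$ plus white noise. He fits this fractional unobserved components (UC) model by conditional sum of squares (CSS), and his main result states that the estimator is consistent and asymptotically normal. That result keeps the parameters fixed as the sample size $n$ grows and requires four moments. Both conditions matter in the application. The prediction errors contain outliers, and the estimated ratios of signal to noise variance lie between $0.013$ and $0.15$, so that only a narrow band of low frequencies is informative about $d$.

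For fixed parameters, CSS estimation of ARFIMA models is covered by \citet{HR11} and \citet{Nie15}, and quasi-likelihood estimation of stationary long-memory models with several components by \citet{Hos97}. \citet{Har23} develops the fixed-parameter theory of the fractional UC model further and allows for a serially correlated cycle. Vanishing signals have been studied mainly for fractional Brownian motion in noise. \citet{GH07} find the optimal rate for the Hurst index. \citet{SS14} estimate the scale efficiently in Gaussian models with known memory and discover an elbow in the Fisher information, which in the present notation lies at $d=1/4$. The closest result with unknown memory is due to \citet{ST23}. They prove local asymptotic normality and construct an efficient one-step estimator for Gaussian data whose signal has order $1/2<d<3/2$, when the effective sample size grows at least like a power of $n$. Related Gaussian likelihood expansions are given by \citet{CK23} in continuous time, and by \citet{CS26} and \citet{CSXZ26} for mixed fractional Brownian motion at high frequency.

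The first contribution of this paper is a single limit theorem for the global CSS minimizer that covers every $d>0$ and every bounded sequence of signal-to-noise ratios with enough information. The estimator is not told how weak the signal is, and the variance ratio is searched over all of $(0,\infty)$. If the range searched for $d$ excludes a neighborhood of $1/4$, it is enough that an effective sample size $N$ diverges, and this condition is also necessary. Otherwise the sufficient condition exceeds the necessary one by a factor $\log n$.

The second contribution concerns the shocks. The estimate of $d$ is asymptotically normal under two moments, with the variance of the Gaussian case, although the observations are driven by two shocks whose reduced form innovations need not be martingale differences. Results of this kind go back to \citet{Han73} for linear processes with one shock and to \citet{AA88} for factor analysis. Kurtosis affects only the two variance estimates, through a diagonal term that is given explicitly.

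A correction is needed along the way. The CSS criterion depends on the two variances only through their ratio, so theorems 3.2 and 3.3 of \citet{Har21} cannot hold for all three parameters as stated. Here the criterion is minimized over $d$ and the ratio, and the scale is recovered from its minimum. No novelty is claimed for this normalization, and none of the results of \citet{Har21} is used.

Section \ref{sec:model} states the model and the assumptions. Section \ref{sec:est} contains the results, section \ref{sec:weak} works out the rates for weak signals, and section \ref{sec:concl} lists what remains open. Appendix \ref{app:A} gives the proofs, and appendix \ref{app:B} bounds the terms that arise at the two ends of the sample.

\section{The fractional unobserved components model}\label{sec:model}
As in the theorems of \citet{Har21}, deterministic terms are taken as removed, so that
\begin{equation}\label{model}
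y_t=x_t+u_t,\qquad x_t=\Delta_+^{-d}\eta_t=\sum_{j=0}^{t-1}\pi_j(-d)\eta_{t-j},\qquad t=1,\dots,n,
\end{equation}
where $(1-z)^{-d}=\sum_{j\ge0}\pi_j(-d)z^j$. Write
\[
\theta=(d,\log\sigma_\eta^2,\log\sigma_u^2)',\qquad q=\sigma_\eta^2/\sigma_u^2,\qquad \vartheta=(d,q).
\]
The subscript $0$ marks true values. \emph{All true values may depend on $n$.}

\begin{assumption}[Shocks]\label{a:1}
$\eta_t=\sigma_{\eta,0}\xi_{2t-1}$ and $u_t=\sigma_{u,0}\xi_{2t}$, where $(\xi_i)$ is a martingale difference sequence with conditional variance one, and the $\xi_i^2$ are uniformly integrable.
\end{assumption}

Two independent i.i.d.\ sequences with mean zero and finite variances satisfy this assumption. So do two independent martingale difference sequences with constant conditional moments up to order four, as in \citet{Har21}.

\begin{assumption}[Parameter space]\label{a:2}
The parameter space for $\vartheta$ is $\cD\times(0,\infty)$, where $\cD\subset(0,d_{\max}]$ is an interval. The true order $d_0$ stays in a compact subset of the interior of $\cD$, and $0<q_0\le\bar q<\infty$.
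\end{assumption}

For functions of the frequency $\lambda$, let $\av g=(2\pi)^{-1}\int_{-\pi}^\pi g\,d\lambda$. Put $s=|1-e^{\ii\lambda}|$ and
\[
\chi=\log q-2d\log s,\qquad f=1+e^\chi,\qquad p=e^\chi/f,\qquad F=\exp\av{\log f}.
\]
Thus $\sigma_u^2f/(2\pi)$ is the pseudo-spectrum of $y_t$, and $p$ is the share of the signal in it. The \emph{effective sample size} is
\begin{equation}
N=n\nu,\qquad \nu=\av{p_0^2}.
\end{equation}
It counts the Fourier frequencies, each weighted by the squared signal share. Let $\mu$ be the probability measure on $(0,2)$ proportional to $p_0^2\,ds$, and let $\varsigma$ be the standard deviation of $\log s$ under $\mu$. By lemma \ref{L:local}, $\varsigma$ is bounded away from zero, and it is bounded if $d_0$ stays away from $1/4$.

\begin{assumption}[Signal strength]\label{a:3}
Either (a) $1/4$ is not in the closure of $\cD$ and $N\to\infty$, or (b) $N/\log n\to\infty$.
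\end{assumption}

For fixed parameters $N$ is proportional to $n$. Then (b) holds automatically, and $\cD=(0,d_{\max}]$ is allowed. The last assumption is used only for the limit law of the variance estimates.

\begin{assumption}[Higher moments]\label{a:4}
The conditional third and fourth moments of $\xi_i$ are constants that depend only on the parity of $i$, and the $\xi_i^4$ are uniformly integrable. The excess kurtoses $\kappa_\eta$ and $\kappa_u$ exceed $-2$.
\end{assumption}

\section{Parameter estimation}\label{sec:est}
For a power series or Fourier series $g$ with coefficients $g_j$, let $T(g)=(g_{t-t'})_{1\le t,t'\le n}$. The covariance matrix of $y=(y_1,\dots,y_n)'$ is $\sigma_u^2\Sigma$, where
\[
\Sigma=I+T(a)T(a)',\qquad a(z)=\sqrt q\,(1-z)^{-d}.
\]
Let $v_t$ be the error of the best linear predictor of $y_t$ from $y_1,\dots,y_{t-1}$ under this covariance matrix. This is the output of Hartl's fractional filter. Rescaling a covariance matrix does not change linear predictors, so $v_t$ depends on $\theta$ only through $\vartheta$. The estimator is
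\begin{equation}\label{css}
\hat\vartheta=\arg\min_{\cD\times(0,\infty)}S(\vartheta),\qquad S(\vartheta)=\sum_{t=1}^nv_t^2(\vartheta),\qquad
\hat\sigma_u^2=\frac{S(\hat\vartheta)}{nF(\hat\vartheta)},\qquad \hat\sigma_\eta^2=\hat q\,\hat\sigma_u^2 .
\end{equation}

The analysis compares the exact filter with its steady state. Let $b$ be the outer function on the unit disc with $|b|^2=f$ on the circle and $b(0)=\sqrt F$. Define
\[
\alpha=a/b,\qquad \beta=1/b,\qquad \psi=\sqrt F/b .
\]
The steady-state prediction errors are $\tilde v=T(\psi)y$. For a power series $g$, let $\cH(g)=(g_{t+j})_{1\le t\le n,\,j\ge0}$ be its Hankel matrix.

\begin{lemma}[Exact and steady-state filter]\label{L:filter}
Let $H=\cH(\alpha)\cH(\alpha)'+\cH(\beta)\cH(\beta)'$ and $W=I-H$. Then $\Sigma=T(b)WT(b)'$. Moreover $v=U\tilde v$, where $U$ is the unit lower triangular matrix for which $UWU'$ is diagonal. There is a $c>0$, depending only on an upper bound for $d$, such that for all $n$ and $q$
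\[
cI\le W\le I,\qquad cI\le U'U\le c^{-1}I,\qquad |\psi|\le2^d,\qquad \max(1,q)\le F\le4^d+q .
\]
\end{lemma}

The important feature is that $c$ does not depend on $q$, although the filter takes arbitrarily long to settle when $q$ is small.

\begin{theorem}[Consistency]\label{T:cons}
Under assumptions \ref{a:1} to \ref{a:3}, the minimum in \eqref{css} is attained with probability tending to one, and every minimizer satisfies
\[
\int(\hat\chi-\chi_0)^2\,d\mu\pto0,\qquad \hat d-d_0\pto0 ,
\]
where $\hat\chi$ is $\chi$ at $\hat\vartheta$. If $q_0$ is bounded away from zero, then also $\hat q/q_0\pto1$.
\end{theorem}

The difficulty is that $S$ exceeds its value at $\vartheta_0$ by as little as a multiple of $N$, which may be far smaller than the sampling error of $S$ itself. In addition, the prediction errors are nonstationary when $d$ is too small. \citet{HR11} and \citet{Nie15} treat the latter problem in ARFIMA models by partitioning the range of $d$. The proof in appendix \ref{app:A} instead passes the data through a high-pass filter of gain at most one. This lowers the criterion up to boundary terms, removes the nonstationarity, and costs only a small fraction of $N$. The remaining random part is controlled for all $\vartheta$ at once, because $|\psi|^2$ is monotone in the frequency.

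To state the limit law, define
\[
\gamma=(-2p\log s,\;p,\;1-p)',\qquad \Omega(\vartheta)=\av{\gamma\gamma'},\qquad \Omega_0=\Omega(\vartheta_0),
\]
and write $\Omega^{11}$ for the first diagonal entry of $\Omega^{-1}$. Let $\tilde\theta$ be $\theta_0$ with the variances replaced by the realized variances $n^{-1}\sum\eta_t^2$ and $n^{-1}\sum u_t^2$.

\begin{theorem}[Asymptotic normality]\label{T:norm}
Let assumptions \ref{a:1} to \ref{a:3} hold.
\begin{enumerate}
\item[(i)] $(n\Omega_0)^{1/2}(\hat\theta-\tilde\theta)=O_p(1)$, and
\[
\frac{\sqrt n\,(\hat d-d_0)}{\{2\Omega^{11}(\hat\vartheta)\}^{1/2}}\dto\mathrm N(0,1),\qquad
\frac{\Omega^{11}(\hat\vartheta)}{\Omega_0^{11}}\pto1,\qquad \frac{\Omega_0^{11}}n\asymp\frac1{\varsigma^2N}.
\]
\item[(ii)] If assumption \ref{a:4} holds as well, then
\[
\sqrt n\,V^{-1/2}(\hat\theta-\theta_0)\dto\mathrm N(0,I_3),\qquad V=2\Omega_0^{-1}+\diag(0,\kappa_\eta,\kappa_u).
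\]
\end{enumerate}
\end{theorem}

The proof writes $S$ as a quadratic form in the shocks. Up to boundary terms, the diagonal part is the population criterion at the realized variances. It therefore moves the variance estimates to $\tilde\theta$ and leaves $\hat d$ alone. The off-diagonal part is a martingale whose variance involves second moments only. Since the sequence $\vartheta_0$ is arbitrary, confidence intervals based on (i) are asymptotically valid uniformly over any sequence of parameter sets on which assumptions \ref{a:2} and \ref{a:3} hold uniformly. By (ii), Gaussian standard errors are right for $\hat d$, but they omit the term $(\kappa_\eta+\kappa_u)/n$ from the variance of $\log\hat q$.

The last result shows that the rate, the variance and assumption \ref{a:3}(a) cannot be improved.

\begin{theorem}[Optimality]\label{T:opt}
Let the $\xi_i$ be i.i.d.\ standard normal and let assumption \ref{a:2} hold.
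\begin{enumerate}
\item[(i)] There are a constant $c>0$ and a second parameter sequence $\theta_*$, with effective sample size of the same order as $N$, such that for every estimator $\check d$
\[
\max_{\theta\in\{\theta_0,\theta_*\}}{\Pr}_\theta\Big(|\check d-d|\ge\frac c{\varsigma\sqrt{1+N}}\Big)\ge\frac14 .
\]
In particular, if $d_0$ stays away from $1/4$ and $N$ does not tend to infinity, no estimator of $d$ is consistent along both sequences.
\item[(ii)] Let assumption \ref{a:3} hold, put $\mathcal F=n\Omega_0/2$, and let $L$ be the exact likelihood. For every sequence $x\in\mathbb R^3$ with $x'\mathcal Fx=O(1)$,
\[
\log\frac{L(\theta_0+x)}{L(\theta_0)}=x'\mathcal F(\hat\theta-\theta_0)-\tfrac12x'\mathcal Fx+o_p(1).
\]
\end{enumerate}
\end{theorem}

Together with theorem \ref{T:norm}, part (ii) says that the model is locally asymptotically normal with central sequence $\mathcal F^{1/2}(\hat\theta-\theta_0)$. Hence $\hat\theta$ is efficient in the sense of H\'ajek and Le Cam \citep[ch.\ 8]{vdV98}.

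\section{Implications for weak signals}\label{sec:weak}
Fix $d_0$ and let $q_0\to0$. Integrating $p_0\asymp\min(1,q_0s^{-2d_0})$ gives the following orders.
\begin{center}
\begin{tabular}{llll}
\hline
 & $N$ & $\varsigma$ & standard error of $\hat d$\\
\hline
$d_0>1/4$ & $nq_0^{1/(2d_0)}$ & $1$ & $n^{-1/2}q_0^{-1/(4d_0)}$\\
$d_0=1/4$ & $nq_0^2\log(1/q_0)$ & $\log(1/q_0)$ & $n^{-1/2}q_0^{-1}\{\log(1/q_0)\}^{-3/2}$\\
$d_0<1/4$ & $nq_0^2$ & $1$ & $n^{-1/2}q_0^{-1}$\\
\hline
\end{tabular}
\end{center}
The three regimes are those that \citet{SS14} find for the scale when the memory is known. On a range such as $\cD=[0.5,2]$, the threshold for estimating $d$ is $n^{2d_0}q_0\to\infty$. For $d_0=1$, standard inference is therefore valid all the way down to, but not including, the local-to-zero scale $q_0\asymp n^{-2}$ of \citet{SW98}. The choice $q_0=n^{1-2d_0}$ with $d_0>1/2$ gives the rate $n^{-1/(4d_0)}$, which is the rate of \citet{GH07} for Hurst index $d_0-1/2$.

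For Germany, \citet{Har21} reports $\hat d=1.27$ and variances with ratio $0.013$. Plugging in these values gives $\nu\approx0.046$. About $300$ daily observations thus correspond to $N\approx14$, so the accuracy of a normal approximation should not be judged from $n$.

\section{Conclusion}\label{sec:concl}
The CSS estimate of the integration order in the fractional UC model is asymptotically normal under two moments, with a variance that is free of the shock distribution and optimal for Gaussian shocks. This remains true for vanishing signals, down to the point where estimation becomes impossible, if the range searched stays away from $d=1/4$. When the range contains $1/4$, the behavior of the global minimizer for $1\ll N\lesssim\log n$ is not settled here. Sequences with $q_0\to\infty$, estimated deterministic terms, and a serially correlated cycle are also not covered.

\appendix
\numberwithin{equation}{section}
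\section{Proofs}\label{app:A}
The positive constants $c$ and $C$ may change from line to line. They depend on the constants in the assumptions, but not on $n$, $\vartheta$ or $\vartheta_0$. Set $\sigma_{u,0}=1$ without loss of generality. From now on $\eta$ and $u$ denote the vectors of standardized shocks, so that $y=T(a_0)\eta+u$.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ are the operator, Frobenius and trace norms, and $J$ reverses the order of $n$ coordinates. For functions, $\|g\|_k=\av{|g|^k}^{1/k}$ and $[g]^2=\sum_j\min(|j|,n)|g_j|^2$. One has
\begin{equation}\label{toep}
\|T(g)\|\le n^{1/k}\|g\|_k\quad(1\le k\le\infty),\qquad \|T(g)\|_F^2=n\|g\|_2^2-[g]^2,\qquad \|\cH(g)\|_F=[g],
\end{equation}
the last for power series. The first bound is H\"older's inequality, because the product of two trigonometric polynomials with unit coefficient vectors in $\mathbb R^n$ has $L^1$ norm at most $1$ and supremum at most $n$. For power series, $T(g_1g_2)=T(g_1)T(g_2)$. Write $\omega=q^{1/(2d)}$ for the value of $s$ at which $p=1/2$.

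\begin{proof}[Proof of Lemma \ref{L:filter}]
Comparing entries gives the classical identity $T(g)T(g)'+\cH(g)\cH(g)'=T(|g|^2)$, see \citet{Wid76}. Since $|\alpha|^2+|\beta|^2=1$ on the circle,
\[
T(b)^{-1}\Sigma\,(T(b)^{-1})'=T(\alpha)T(\alpha)'+T(\beta)T(\beta)'=I-H .
\]
The matrix $T(\psi)$ is unit lower triangular. Hence $y$ and $\tilde v$ have the same prediction errors, and $v=U\tilde v$.

The lower bound on $W$ is the elementary direction of the Toeplitz corona theorem \citep{Arv75}, applied with an explicit solution. Put $X=\omega/(1-z+\omega)$ and $Y=1-X$. Both have modulus at most one in the disc, and $aY^d=X^d$. Take an integer $k\ge d$. Every term in the binomial expansion of $1=(X+Y)^{2k}$ contains $X^k$ or $Y^k$, so $1=X^dg_1+Y^dg_2$ with analytic $g_i$ and $|g_i|\le4^k$. The function $bY^d$ is outer, with squared modulus $|X|^{2d}+|Y|^{2d}\le2$ on the circle. Thus $1=\alpha G_1+\beta G_2$, where the $G_i=bY^dg_i$ are analytic and bounded by $C$. It follows that $|x|\le C(|T(\alpha)'x|+|T(\beta)'x|)$ for all $x$, that is, $W\ge cI$.

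Write $UWU'=\diag(r_t)$. Then $c\le r_t\le1$ and $W^{-1}=U'\diag(1/r_t)U$, so $cW^{-1}\le U'U\le W^{-1}$. Finally, $\av{\log s}=0$ and $\max(1,e^\chi)\le f\le(2/s)^{2d}f(\pi)$ give $\max(1,q)\le F\le4^df(\pi)=4^d+q$. Hence $|\psi|^2=F/f\le F/f(\pi)\le4^d$.
\end{proof}

\subsection*{Cells and local coordinates}
Let $r$ be the large absolute constant fixed in lemma \ref{L:trace}, and let $\epsilon=1/(4r)$. A \emph{cell} is given by a center $\vartheta_c$ with $d_c\le d_{\max}$ and a nonconstant affine function $\zeta$ of $\log s$ whose slope is at most $C$ in modulus. It consists of the parameters $\vartheta(h)$ defined by
\begin{equation}\label{cell}
\chi_h=\chi_c+h_1+h_2d_c\zeta,\qquad h\in Q=[-h_0,h_0]^2 .
\end{equation}
The constant $h_0$ is so small that $2h_0d_{\max}\le\epsilon$ and $d(h)/d_c\in[1/2,2]$. The envelope and the size of the cell are
\[
w=d_c\sqrt{p_c}\,e^{\epsilon|\zeta|},\qquad \rho=n^{1/r}\|w\|_r .
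\]
Only cells with $\|w\|_r\le C$ are used. The symbol $\partial^j$ stands for any partial derivative of order $j$ in $h$. Appendix \ref{app:B} relies only on these definitions, \eqref{toep} and lemma \ref{L:filter}.

The fundamental theorem of calculus, applied in each variable, gives
\begin{equation}\label{sob}
\sup_Q|G|\le C\sum_{j\le2}\int_Q|\partial^jG|\,dh .
\end{equation}
If $z$ is a random vector with $\E zz'\le KI$, then $\E|z'Bz|\le K\|B\|_{\tr}$. Therefore
\begin{equation}\label{supq}
\E\sup_Q|z'B(h)z|\le CK\sup_Q\max_{j\le2}\|\partial^jB\|_{\tr}.
\end{equation}

The \emph{local cell} has center $\vartheta_0$ and $\zeta=(\log s-\int\log s\,d\mu)/\varsigma$. For small $h_0$ it lies in the parameter space. Equation \eqref{cell} with this $\zeta$ assigns a value $h\in\mathbb R^2$ to every $\vartheta$, and
\begin{equation}\label{hd}
\int(\chi-\chi_0)^2d\mu=h_1^2+d_0^2h_2^2,\qquad d-d_0=-\frac{d_0h_2}{2\varsigma}.
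\end{equation}
Let $\dot\ell=\nabla\log f-\av{\nabla\log f}$ at $h=0$, where $\nabla\log f=p_0(1,d_0\zeta)'$. Put $\Gamma=\av{\dot\ell\dot\ell'}$ and $\bar w=w^2+\sqrt\nu$.

\begin{lemma}[The local cell]\label{L:local}
Under assumption \ref{a:2} the following hold.
\begin{enumerate}
\item[(i)] $\varsigma\ge c$ and $\nu\ge c(\omega_0+q_0^2)$. If $d_0$ stays away from $1/4$, then $\varsigma\le C$.
\item[(ii)] $\av{w^k}\le C\nu$ for $4\le k\le r$. Hence $\rho^r\le CN$, and $\av{\bar w^k}\le C\nu$ for $2\le k\le r/2$.
\item[(iii)] For $h,h'\in Q$ and $1\le j\le4$, one has $|\partial^j\log f_h|\le Cw^2$ and $f_{h'}/f_h\le1+Cw^2$. The function $F$ and its derivatives up to order four are bounded on $Q$, and so is $q$.
\item[(iv)] $c\nu I\le\Gamma\le C\nu I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $d\lambda=(1-s^2/4)^{-1/2}ds$, one has $\pi\av G\ge\int_0^2G\,ds$ for nonnegative functions $G$ of $s$. The two sides are comparable when $\log G$ is $C$-Lipschitz in $\log s$.

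Under $\mu$, the variable $x=\log s$ has density proportional to $e^x(1+e^{2d_0x}/q_0)^{-2}$ on $x\le\log2$. Its logarithm is concave and $C$-Lipschitz. The density is therefore bounded, and $\varsigma\ge c$. It is also comparable to a multiple of $\min\{e^x,q_0^2e^{(1-4d_0)x}\}$, which gives $\varsigma\le C$ when $|1-4d_0|\ge c$. The bound on $\nu$ holds because $p_0\ge cq_0$, $p_0\ge1/2$ for $s\le\omega_0$, and $\omega_0\le C$.

A log-concave variable with mean zero and variance one has density at most one and satisfies $\Pr(|\zeta|>t)\le e^{1-t}$ \citep[section 5]{LV07}. Thus $\av{w^k}\le C\av{p_0^2e^{|\zeta|/4}}\le C\nu$, which is (ii).

For $j\ge1$, $\partial^j\log f_h$ is a polynomial in $p_h$ without constant term, multiplied by a power of $d_0\zeta$. Also $p_h\le p_0e^{|\chi_h-\chi_0|}$ and $f_{h'}/f_h=1-p_h+p_he^{\chi_{h'}-\chi_h}$. This gives the two bounds in (iii). Averaging the first bounds the derivatives of $\log F$, and $q\le F$.

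For (iv), let $x$ be a unit vector and $G=x'\nabla\log f$. Then $\|G\|_2^2\asymp\nu$, by (ii), (iii) and the standardization of $\zeta$. Suppose that $\|G-\av G\|_2^2=o(\nu)$ along some sequence of $(\vartheta_0,x)$. Then $G/\av G\to1$ in $L^2$. This ratio has the form $(A+B\log s)/(q_0+s^{2d_0})$, and the denominator is bounded. So the $L^2$ distance from $s^{2d_0}$ to the span of $1$ and $\log s$ tends to zero. That is impossible for $d_0$ in a compact subset of $(0,\infty)$.
\end{proof}

For general $\vartheta$, put $P=dp$ and $M=M(\vartheta)=n\av{P^2}$. The next lemma measures how far $\vartheta$ is from $\vartheta_0$ in terms of the spectrum.

\begin{lemma}[Separation]\label{L:sep}
For each $\delta>0$ there is a $c_\delta>0$ such that, for all $\vartheta\in\cD\times(0,\infty)$ with $|h|\ge\delta$ and all $k\in\mathbb R$,
\[
n\big\langle\min\{(\log(f_0/f)-k)^2,1\}\big\rangle\ge c_\delta(M+N).
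\]
\end{lemma}

\begin{proof}
Take a sequence of $(\vartheta_0,\vartheta,k)$ along which the left side is $o(M+N)$. It suffices to show $h\to0$. Regard all functions as functions of $x=\log s$. Put $G=\log(f_0/f)$, $K=P+P_0$ and $\varrho=|P-P_0|/K$. Then
\[
G'=2(P-P_0),\qquad P'=-2(d-P)P .
\]
So $K\le C$ and $|K'|+|G''|\le CK$. Consequently $|G'|\ge\varrho(x)K(x)$ on an interval $[x-c\varrho(x),x]$. On half of that interval, $|G-k|\ge c\varrho(x)^2K(x)$. Hence
\[
\int_{x-1}^x\min\{(G-k)^2,1\}\ge c\,\varrho(x)^5K(x)^2 .
\]
Multiplying by $e^x$ and integrating gives $\int\varrho^5K^2ds=o(\int K^2ds)$. By H\"older's inequality the same holds with $\varrho^2$ in place of $\varrho^5$. Therefore $\int(P-P_0)^2ds=o(\int P_0^2ds)$, that is, $P/P_0\to1$ in $L^2(\mu)$.

Divide $(-\infty,\log2]$ into unit intervals. On each of them the density of $\mu$ varies by a bounded factor, so on a suitably chosen one the mean square of $P/P_0-1$ tends to zero. As $\log(P/P_0)$ is $C$-Lipschitz, it tends to zero uniformly on that interval. Its derivative is $2(d_0-d)+2(P-P_0)$, and integrating over the interval shows $d-d_0\to0$. Thus $p/p_0\to1$ in $\mu$-probability.

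For small $\varepsilon$, lemma \ref{L:local}(i) gives $\mu(1-p_0<\varepsilon)\le C\varepsilon^{1/(2d_0)}\omega_0/\nu\le C\varepsilon^{1/(2d_0)}$. Hence $(1-p)/(1-p_0)\to1$ in $\mu$-probability as well. Since $\chi=\log\{p/(1-p)\}$, it follows that $h_1+h_2d_0\zeta\to0$ in $\mu$-probability. The density of $\zeta$ is at most one, so $h_2\to0$. Its variance is one, so $h_1\to0$.
\end{proof}

\subsection*{The criterion as a quadratic form}
Let $\eta(z)=\sum_{t\le n}\eta_tz^t$, define $u(z)$ in the same way, and put $\cI=|a_0\eta(\cdot)+u(\cdot)|^2$ on the circle. Let $g$ be real and even with $gf_0\in L^2$. Then $\av{g\cI}$ is a quadratic form in $(\eta,u)$, whose symmetric matrix has the blocks $T(g|a_0|^2)$, $T(g\bar a_0)$, $T(ga_0)$ and $T(g)$. Separating the diagonal gives
\begin{equation}\label{Z}
\av{g\cI}=|u|^2\av{g\tilde f}+Z(g),\qquad \E Z(g)^2\le2n\|gf_0\|_2^2 .
\end{equation}
Here $Z(g)$ is the off-diagonal part, and $\tilde f$ is $f$ at $\tilde h=(\log(|\eta|^2/|u|^2),0)'$. The variance bound holds because the products $\xi_i\xi_j$, $i<j$, are orthonormal under assumption \ref{a:1}. The same assumption gives $|\eta|^2/n\pto1$ and $|u|^2/n\pto1$, so $\tilde h\pto0$. Write $\tilde F$ for $F$ at $\tilde h$.

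The coefficients of $z,\dots,z^n$ in the power series $\psi\{a_0\eta(z)+u(z)\}$ form the vector $\tilde v$. The later coefficients form $\cH(\psi a_0)'J\eta+\cH(\psi)'Ju$. On the local cell, Parseval's identity and lemma \ref{L:filter} therefore give
\begin{equation}\label{exp}
S=|u|^2\tilde F\{1+\cK(h)\}+Z(|\psi_h|^2)+\cE(h),
\end{equation}
where
\begin{align*}
\cK(h)&=\av{e^{g_h}-1-g_h},\qquad g_h=\log(\tilde f/f_h)-\av{\log(\tilde f/f_h)},\\
\cE(h)&=\tilde v'(U'U-I)\tilde v-|\cH(\psi a_0)'J\eta+\cH(\psi)'Ju|^2 .
\end{align*}
Note that $\tilde v=T(\psi a_0)\eta+T(\psi)u$ and $\psi a_0=\sqrt F\,a_0\beta$. For $N\ge1$, lemmas \ref{L:local} and \ref{L:trace} and inequality \eqref{supq} yield
\begin{equation}\label{edge}
\sup_Q(|\cE|+|\nabla\cE|)=O_p(N^{1/4}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:cons}]
Fix $0<\delta<h_0$. It will be shown that, with probability tending to one, the infimum of $S$ over $|h|\ge\delta$ exceeds $S(\vartheta_0)$. By continuity of $S$, \eqref{hd} and $\varsigma\ge c$, this proves the theorem. For its last claim, note that $\mu$ has a density bounded below when $q_0\ge c$.

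Since $|g_0|\le C|\tilde h|(p_0+\av{p_0})$, one has $\cK(0)=o_p(\nu)$. By \eqref{exp} and \eqref{edge},
\begin{equation}\label{true}
S(\vartheta_0)=|u|^2\tilde F+Z(|\psi_0|^2)+o_p(N)=O_p(n).
\end{equation}
Steps 1 to 4 treat $q\le n^2$, and step 5 treats the rest.

\medskip\noindent\emph{Step 1: a high-pass filter.}
For a constant $\varepsilon\in(0,1)$ to be chosen later, put
\[
\phi(z)=\Big(\frac{1-z}{1-z+\varepsilon\nu}\Big)^{d_0},\qquad \Phi=T(\phi),\qquad \check y=\Phi y .
\]
Then $|\phi|\le1$, and $0\le-\log|\phi|\le d_0\log(1+\varepsilon\nu/s)$ on the circle. Also $\phi a_0=\sqrt{q_0}(1-z+\varepsilon\nu)^{-d_0}$ and $\nu\ge c\omega_0$. Hence
\begin{equation}\label{phi}
1-\phi(0)^2\le C\varepsilon\nu,\qquad \|\log|\phi|\|_2^2\le C\varepsilon\nu,\qquad |\phi a_0|^2\le C_\varepsilon p_0 .
\end{equation}
In particular $\E\check y\check y'\le C_\varepsilon I$. For a power series $g$, the sum $\pi\sum j|g_j|^2$ is the area of the image of the disc, counted with multiplicity. Both $\phi$ and $\phi a_0$ are bounded, and each is the $d_0$-th power of a M\"obius map into the right half-plane. Therefore $[\phi]^2+[\phi a_0]^2\le C_\varepsilon$.

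Put $R=(U'U)^{-1}-I$. For every vector $x$,
\[
S=\tilde v'(I+R)^{-1}\tilde v\ge2x'\tilde v-x'(I+R)x .
\]
Take $x=\Phi'\Phi\tilde v$. Since $\|\Phi\|\le1$ and $\Phi\tilde v=T(\psi)\check y$, this gives $S\ge|T(\psi)\check y|^2-x'Rx$.

The coefficients of $z,\dots,z^n$ in $\phi\{a_0\eta(z)+u(z)\}$ form $\check y$. The later ones form a sequence $\check y_>$ that does not depend on $\vartheta$ and satisfies $\E|\check y_>|^2=[\phi a_0]^2+[\phi]^2$. After multiplication by $\psi$, the coefficients beyond $z^n$ have norm at most $|\cH(\psi)'J\check y|+2^d|\check y_>|$. By Parseval's identity and \eqref{Z}, uniformly in $\vartheta$,
\begin{equation}\label{low}
S(\vartheta)\ge|u|^2\av{|\psi\phi|^2\tilde f}+Z(|\psi\phi|^2)-\check y'B(\vartheta)\check y-O_p(1),
\end{equation}
where $B=T(\psi)'\Phi R\Phi'T(\psi)+2J\cH(\psi)\cH(\psi)'J$.

\medskip\noindent\emph{Step 2: the boundary term.}
The claim is
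\begin{equation}\label{bdry}
\sup_{\vartheta:\,q\le n^2}\frac{|\check y'B(\vartheta)\check y|}{M+N}\pto0 .
\end{equation}
By lemma \ref{L:trace} and \eqref{supq}, the expected supremum of the numerator over a cell is at most $C_\varepsilon(\rho^2+\rho^{r/4})$. Two families of cells are used. The sums below rely on the following bound: if $M_c$ runs through a geometric progression with fixed ratio and $0<k<1$, then $\sum M_c^k/(M_c+N)\le CN^{k-1}$.

The region $d\ge1/8$, $q\le1$ is covered by cells with $\zeta=\log(s/\omega_c)$, whose centers lie on a regular grid in $(d,\log\omega)$. Only boundedly many values of $d_c$ occur. Since $p_c^{r/2}\le\min(1,e^{-2\zeta})$, one has $\|w\|_r^r\le C\omega_c$. With $M_c=n\omega_c$, it follows that $\rho^r\le CM_c$, while $M\ge cM_c$ throughout the cell. The contribution of these cells to the expectation of the supremum in \eqref{bdry} is at most
\[
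C_\varepsilon\sum\frac{M_c^{2/r}+M_c^{1/4}}{M_c+N}\le C_\varepsilon N^{-3/4}.
\]

The remaining region is covered by cells with $\zeta=\log s$, whose centers lie on a regular grid in $(\log d,\log q)$ and satisfy $d_c\le1/8$ or $q_c\ge1$. Put $M_c=nd_c^2\min(q_c,1)^2$. Again $M\ge cM_c$ on the cell. Moreover
\[
\|w\|_r^r\le d_c^r\av{p_c^2e^{|\log s|/4}}\le Cd_c^r\min(q_c,1)^2,
\]
so $\rho^r\le Cd_c^{r-2}M_c$. Such a cell contributes at most $C_\varepsilon d_c(M_c^{2/r}+M_c^{1/4})/(M_c+N)$. Summing first over $q_c\le1$ and then over $d_c$ gives $C_\varepsilon N^{-3/4}$. For each of the $O(\log n)$ values $q_c>1$ one has $d_c=(M_c/n)^{1/2}$, and the sum over $d_c$ is at most $C_\varepsilon n^{-1/2}$. This proves \eqref{bdry}.

\medskip\noindent\emph{Step 3: the off-diagonal term.}
The claim is that, uniformly in $\vartheta$,
\begin{equation}\label{fluc}
Z(|\psi\phi|^2)-Z(|\psi_0|^2)=o_p(1)(M+N).
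\end{equation}
Write $g=|\psi|^2=F/f$. On $(0,\pi]$ one has $(\log g)'=P\cot(\lambda/2)$, and $\av{\log g}=0$. Hence $0\le g'\le CP/\lambda$, and integration by parts gives $0\le\log g(\pi)\le2\av P$. At $\vartheta_0$ this yields $\log F_0\le q_0+2\av{P_0}\le C\sqrt\nu$. Together with \eqref{phi}, it follows that $\|f_0|\phi|^2-F_0\|_2^2\le C_\varepsilon\nu$. By \eqref{Z},
\[
Z(|\phi|^2-|\psi_0|^2)=O_p(\sqrt N).
\]

It remains to bound $Z((g-1)|\phi|^2)$. Put $Z_x=Z(1\{|\lambda|\le x\}|\phi|^2)$. This process does not depend on $\vartheta$, and $\E Z_x^2\le C_\varepsilon nx$. By Fubini's theorem,
\[
Z((g-1)|\phi|^2)=(g(\pi)-1)Z_\pi-\int_0^\pi Z_x\,g'(x)\,dx .
\]
The first term is $O_p(1)\sqrt M$. The integral over $(0,1/n)$ is at most $C\int_0^{1/n}|Z_x|\,dx/x=O_p(1)$. For any weight $\varpi>0$, the Cauchy--Schwarz inequality bounds the integral over $(1/n,\pi)$ by
\begin{equation}\label{cs}
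C\Big(n\int_{1/n}^\pi\frac{P^2}\varpi\,dx\Big)^{1/2}\Big(\int_{1/n}^\pi\frac{Z_x^2}{nx}\,\varpi\,\frac{dx}x\Big)^{1/2}.
\end{equation}
Under assumption \ref{a:3}(b), take $\varpi=1$. Then \eqref{cs} is $O_p(1)\sqrt{M\log n}=o_p(1)(M+N)$.

Under assumption \ref{a:3}(a), choose $\delta_1\in(0,1/4]$ with $|d-1/4|\ge\delta_1$ on $\cD$, and take $\varpi=x^{\delta_1}+(nx)^{-\delta_1}$. The last factor in \eqref{cs} is then $O_p(1)$. If $d\le1/4-\delta_1$ or $q\ge1$, then
\[
n\int_0^\pi P^2x^{-\delta_1}dx\le Cnd^2\min(q,1)^2\le CM .
\]
If $d\ge1/4+\delta_1$ and $q<1$, then
\[
n\int_0^\pi P^2(nx)^{\delta_1}dx\le C(n\omega)^{1+\delta_1}\le CM^{1+\delta_1}.
\]
In both cases \eqref{cs} is $O_p(1)(1+M)^{5/8}$. Since $N\to\infty$, \eqref{fluc} follows.

\medskip\noindent\emph{Step 4: the diagonal term.}
Let $G$ be $\log(\tilde f|\phi|^2/f)$ minus its mean. As $\phi$ is outer, $\av{\log|\phi|}=\log\phi(0)$. Using $e^G-1-G\ge\frac13\min(G^2,1)$ gives
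\[
\av{|\psi\phi|^2\tilde f}=\tilde F\phi(0)^2\av{e^G}\ge\tilde F\phi(0)^2\big\{1+\tfrac13\av{\min(G^2,1)}\big\}.
\]
Up to a constant, $G$ differs from $\log(f_0/f)$ by $\log|\phi|^2+\log(\tilde f/f_0)$. The squared $L^2$ norm of this difference is at most $C\varepsilon\nu+o_p(\nu)$. Now $\min\{(A+B)^2,1\}\ge\frac12\min(A^2,1)-B^2$ for real $A,B$. So lemma \ref{L:sep} and \eqref{phi} give, uniformly over $|h|\ge\delta$,
\[
n\{\av{|\psi\phi|^2\tilde f}-\tilde F\}\ge\tilde F\{c\,c_\delta-C\varepsilon-o_p(1)\}(M+N).
\]
Here $c$ and $C$ do not depend on $\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon\le c\,c_\delta/2$, and combine this with \eqref{true}, \eqref{low}, \eqref{bdry} and \eqref{fluc}. For some $c'>0$, with probability tending to one,
\begin{equation}\label{gap}
S(\vartheta)\ge S(\vartheta_0)+c'N\qquad\text{whenever }|h|\ge\delta\text{ and }q\le n^2 .
\end{equation}

\medskip\noindent\emph{Step 5: very large $q$.}
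The vector $y^*=T((1-z)^d)y$ has the same prediction errors as $y$. Under $\vartheta$, its covariance matrix is proportional to $I+A$ with $A\ge0$ and $\|A\|\le4^d/q$. The projection formula gives $|v_t-y_t^*|\le C|y^*|/q$ for each $t$. For $q\ge n^2$ it follows that $S=|y^*|^2\{1+O(n^{-3/2})\}$, and so $S(d,q)\ge(1-Cn^{-3/2})S(d,n^2)$. For large $n$, the point $(d,n^2)$ lies outside the local cell by lemma \ref{L:local}(iii). Since $S(\vartheta_0)=O_p(n)$, inequality \eqref{gap} extends to $q>n^2$ with $c'/2$ in place of $c'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:norm}]
\emph{Step 1: linearization.}
By lemma \ref{L:local}, $|f_0\,\partial^j|\psi_h|^2|\le C\bar w(1+\bar w)^j$ for $1\le j\le4$, and the square of this bound has mean at most $C\nu$. Since $Z$ is linear, \eqref{sob} and \eqref{Z} show that the first two derivatives of $Z(|\psi_h|^2)$ are $O_p(\sqrt N)$ uniformly on $Q$. Hence
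\[
\nabla Z(|\psi_h|^2)=-F_0Z(\dot\ell/f_0)+O_p(\sqrt N)|h| .
\]

The function $\cK$ and its gradient vanish at $\tilde h$, and its Hessian there is $\Gamma+o_p(\nu)$. Each term of a third derivative of $\cK$ is the mean of a product with at least two factors from $e^{g_h}-1$ and the derivatives of $g_h$. These factors are bounded by $C\bar w(1+\bar w)$, and $e^{g_h}\le C(1+\bar w)$. So the third derivatives are $O(\nu)$ on $Q$ whenever $\tilde h\in Q$.

By theorem \ref{T:cons}, $\hat h\pto0$. The first-order condition for \eqref{exp}, together with \eqref{edge}, becomes
\[
|u|^2\tilde F\{\Gamma+o_p(\nu)\}(\hat h-\tilde h)=F_0Z(\dot\ell/f_0)+o_p(\sqrt N).
\]
As $\Gamma\asymp\nu I$ and $\tilde F/F_0\pto1$, it follows that
\begin{equation}\label{lin1}
\hat h-\tilde h=O_p(N^{-1/2}),\qquad n\Gamma(\hat h-\tilde h)=Z(\dot\ell/f_0)+o_p(\sqrt N).
\end{equation}
Substituting in \eqref{exp} gives $S(\hat\vartheta)=|u|^2\tilde F+F_0Z(1/f_0)+o_p(\sqrt N)$, where $Z(1/f_0)=O_p(\sqrt n)$. The first two derivatives of $\log F=\av{\log f}$ are $O(\sqrt\nu)$, and $\sqrt{\nu/N}=n^{-1/2}$. The definition of $\hat\sigma_u^2$ therefore yields
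\begin{equation}\label{lin2}
\log\hat\sigma_u^2-\log(|u|^2/n)+\av{\nabla\log f}'(\hat h-\tilde h)=n^{-1}Z(1/f_0)+o_p(n^{-1/2}).
\end{equation}

An increment $x\in\mathbb R^3$ of $\theta$ produces an increment $h_x$ of $h$ that is linear in $x$. At $\vartheta_0$,
\begin{equation}\label{orth}
x'\gamma=x_3+h_x'\nabla\log f=k_x+h_x'\dot\ell,\qquad x'\Omega_0x=k_x^2+h_x'\Gamma h_x,
\end{equation}
where $k_x=x_3+h_x'\av{\nabla\log f}$. The left side of \eqref{lin2} is $k_x$ for $x=\hat\theta-\tilde\theta$. Hence \eqref{lin1} and \eqref{lin2} give $(n\Omega_0)^{1/2}(\hat\theta-\tilde\theta)=O_p(1)$.

Now let $x$ be any deterministic sequence with $nx'\Omega_0x=O(1)$. Then $h_x=O(N^{-1/2})$, and $k_x$ and $x_3$ are $O(n^{-1/2})$. With $g=x'\gamma$, the same two equations give
\begin{equation}\label{lin}
nx'\Omega_0(\hat\theta-\tilde\theta)=Z(g/f_0)+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 2: the variance.}
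The blocks of the matrix $A$ of the form $\av{g\cI/f_0}$ have the symbols $g|\alpha_0|^2$, $g\bar\alpha_0\beta_0$, $g\alpha_0\bar\beta_0$ and $g|\beta_0|^2$. Their squared moduli add up to $g^2$. By lemma \ref{L:symb}, each has seminorm $[\,\cdot\,]$ at most $CN^{-1/2}(1+\rho)^{15}=o(1)$. The diagonal entries of $A$ are
\[
c_\eta=\av{gp_0}=x'\Omega_0e_2,\qquad c_u=\av{g(1-p_0)}=x'\Omega_0e_3,
\]
where the $e_i$ are the unit vectors. By \eqref{toep},
\begin{equation}\label{var}
\E Z(g/f_0)^2=2n(x'\Omega_0x-c_\eta^2-c_u^2)+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the central limit theorem.}
Order the coordinates as in $\xi=(\xi_1,\dots,\xi_{2n})'$, and let $A_-$ be the strictly lower triangular part of $A$. Its four blocks are Toeplitz matrices whose symbols are the projections of those above on the nonnegative or the positive Fourier indices. These projections are bounded on $L^4$ by the theorem of M.~Riesz. So \eqref{toep} gives
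\[
\|A_-\|\le Cn^{1/4}\|g\|_4\le CN^{-1/4}.
\]
Now $Z(g/f_0)=\sum_i\xi_iX_i$ with $X=2A_-\xi$ is a martingale. The sum of its conditional variances is $\xi'B\xi$, where $B=4A_-'A_-$ has bounded trace and $\|B\|\to0$. The off-diagonal part of $\xi'B\xi$ has variance at most $2\|B\|\tr B\to0$. The centered diagonal part $\sum B_{ii}(\xi_i^2-1)$ tends to zero in $L^1$, by truncation and uniform integrability. Thus $\xi'B\xi-\E Z(g/f_0)^2\pto0$.

For the Lindeberg condition, put $Y_i=X_i/(\E X_i^2)^{1/2}$ whenever $\E X_i^2>0$. The $Y_i^2$ are uniformly integrable. Indeed, each $\xi_j$ splits into a bounded martingale difference and one with arbitrarily small variance, and by Burkholder's inequality the first parts contribute a term with bounded fourth moment to $Y_i$. Since $\xi_i$ has conditional variance one and $\E X_i^2\le4\|A_-\|^2$, for all $K,\varepsilon>0$
\[
\frac{\E[\xi_i^2X_i^21\{|\xi_iX_i|>\varepsilon\}]}{\E X_i^2}\le\E[Y_i^21\{|Y_i|>K\}]+K^2\E\big[\xi_i^21\{2K\|A_-\||\xi_i|>\varepsilon\}\big].
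\]
The right side tends to zero uniformly in $i$ as $n\to\infty$ and then $K\to\infty$. The martingale central limit theorem \citep[cor.\ 3.1]{HH80} now shows that $Z(g/f_0)$ is asymptotically normal along every subsequence on which \eqref{var} converges.

Take $x=\Omega_0^{-1}e_1/(n\Omega_0^{11})^{1/2}$. Then $c_\eta=c_u=0$ and $nx'\Omega_0x=1$. Hence \eqref{lin} gives $(n/\Omega_0^{11})^{1/2}(\hat d-d_0)\dto\mathrm N(0,2)$. By \eqref{hd} and \eqref{orth},
\[
\Omega_0^{11}=\{d_0/(2\varsigma)\}^2(\Gamma^{-1})_{22}\asymp1/(\varsigma^2\nu).
\]
The same identity holds for $\Omega^{11}(\hat\vartheta)$ if $\Gamma$ is computed from $\nabla\log f$ at $\hat h$. By lemma \ref{L:local}, that changes $\Gamma$ by $o_p(\nu)$. This proves (i).

\medskip\noindent\emph{Step 4: four moments.}
Jensen's inequality gives $c_\eta^2+c_u^2\le\av{g^2}=x'\Omega_0x=O(1/n)$. Under assumption \ref{a:4}, expanding the logarithms in $\tilde\theta$ turns \eqref{lin} into
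\begin{equation}\label{lin4}
nx'\Omega_0(\hat\theta-\theta_0)=Z(g/f_0)+c_\eta(|\eta|^2-n)+c_u(|u|^2-n)+o_p(1).
\end{equation}
Apart from the remainder, the right side is a martingale, and it satisfies the Lindeberg condition. The cross term in its conditional variance is a linear form in $X$ with a bounded coefficient vector. It is therefore $O_p(\|A_-\|)=o_p(1)$. By \eqref{var}, the conditional variance equals
\[
2nx'\Omega_0x+n\kappa_\eta c_\eta^2+n\kappa_uc_u^2+o_p(1)=nx'\Omega_0V\Omega_0x+o_p(1).
\]
Because $\kappa_\eta,\kappa_u>-2$, the bound on $c_\eta^2+c_u^2$ also shows that $V\ge c\,\Omega_0^{-1}$. So $x=n^{-1/2}\Omega_0^{-1}V^{-1/2}x_*$ is admissible for every fixed $x_*\in\mathbb R^3$. The Cram\'er--Wold device proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:opt}]
(i) On the local cell,
\[
T(b)^{-1}(\partial\Sigma)(T(b)^{-1})'=T(\alpha\,\partial\log a)T(\alpha)'+T(\alpha)T(\alpha\,\partial\log a)' .
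\]
Here $|\partial\log a|\le C(1+|\zeta|)$, so $|\alpha|+|\alpha\,\partial\log a|\le Cw$. The Schatten norm of order four of $T(g)$ is at most $n^{1/4}\|g\|_4$ \citep{Avr88}. Hence the matrix above has Frobenius norm at most $C\sqrt N$. Since $W\ge cI$, the Fisher information $\frac12\tr\{(\Sigma^{-1}\partial\Sigma)^2\}$ is at most $CN$ throughout $Q$.

Keep $\sigma_u^2$ fixed, and let $\theta_*$ correspond to $h=(0,c/\sqrt{1+N})$. Integrating along the segment from $0$ to $h$ bounds the Hellinger distance between the two laws by $C\sqrt N|h|$. For small $c$, their total variation distance is thus at most $1/2$. By \eqref{hd}, the two values of $d$ differ by a multiple of $1/(\varsigma\sqrt{1+N})$. An estimator within less than half of that distance identifies which law holds, and the two error probabilities of any test add up to at least $1/2$. This gives the stated bound. Finally, $p_h\le Cw^2$ everywhere, and $p_h\ge cp_0$ on the set $|\zeta|\le2$, which has $\mu$-measure at least $3/4$. So $\av{p_h^2}\asymp\nu$.

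(ii) By lemma \ref{L:filter},
\[
-2\log L=n\log(2\pi\sigma_u^2F)+\log\det W+\tilde v'W^{-1}\tilde v/(\sigma_u^2F).
\]
Argue as for \eqref{exp} and \eqref{edge}, with $W^{-1}$ in place of $U'U$. Up to a constant, $-2\log L$ equals $\av{n\log(\sigma_u^2f)+\cI/(\sigma_u^2f)}$ plus a term whose gradient in $(h,\log\sigma_u^2)$ is $O_p(N^{1/4})$, uniformly near the true value. That term changes by $O_p(N^{-1/4})$ between $\theta_0$ and $\theta_0+x$. Let $D=\log(\sigma_u^2f/f_0)$ at $\theta_0+x$. Then
\[
\log\frac{L(\theta_0+x)}{L(\theta_0)}=-\frac n2\av{e^{-D}-1+D}-\frac12\av{(e^{-D}-1)(\cI/f_0-n)}+o_p(1).
\]
Lemma \ref{L:local} gives $|D|\le C\bar w/\sqrt N$, $|D-x'\gamma|\le C\bar w/N$ and $e^{-D}\le C(1+\bar w)$. Hence
\[
n\av{e^{-D}-1+D}=x'\mathcal Fx+o(1),\qquad n\|e^{-D}-1+x'\gamma\|_2^2\to0 .
\]
For Gaussian shocks, $\av{G(\cI/f_0-n)}$ has mean zero and variance at most $2n\|G\|_2^2$. So the second term of the expansion equals $\frac12\av{x'\gamma\,(\cI/f_0-n)}+o_p(1)$. This is half the right side of \eqref{lin4}, and the claim follows.
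\end{proof}

\section{Bounds for the boundary terms}\label{app:B}
Both lemmas hold uniformly over cells with $\|w\|_r\le C$ and over $h\in Q$. The constants $C$ may depend on $r$, but the exponents do not.

\begin{lemma}[Filters and their derivatives]\label{L:symb}
Consider the functions $\partial^j\psi$, $\partial^j\alpha$, $\partial^j\beta$ and $\partial^j(a_c\beta)$ for $0\le j\le3$, the functions $\partial\log f$, and their complex conjugates. If $r\ge30$, every product $g$ of at most three of them satisfies
\[
\|T(g)\|\le C(1+\rho)^{15},\qquad [g]\le C\rho(1+\rho)^{14}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a class closed under products.}
For $0<\tau\le1$, put $D_\tau g=g(\cdot+\tau)-g$ and $\sigma=\|w\|_r\tau^{-1/r}=\rho(n\tau)^{-1/r}$. Say that $g\in\cA_m$, where $1\le m\le r/2$, if
\begin{enumerate}
\item[(a)] $|g|\le C(1+w_g)^m$ for some $w_g\ge0$ with $\|w_g\|_r\le C\|w\|_r$, and
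\item[(b)] $\|D_\tau g\|_k\le C\tau^{1/k}\sigma(1+\sigma)^{m-1}$ for $2\le k\le r/m$ and $0<\tau\le1$.
\end{enumerate}
These classes increase with $m$. If $g\in\cA_m$ and $g'\in\cA_{m'}$, then $gg'\in\cA_{m+m'}$. Indeed, for $i\le m$ and $1/k'=1/k-i/r$, H\"older's inequality gives
\[
\|w_g^iD_\tau g'\|_k\le\|w_g\|_r^i\|D_\tau g'\|_{k'}\le C\tau^{1/k}\sigma^{i+1}(1+\sigma)^{m'-1},
\]
and the other term of $D_\tau(gg')$ is symmetric.

For $g\in\cA_m$, (a) and \eqref{toep} give $\|T(g)\|\le C(1+\rho)^m$. For $n\ge2$ one has $\min(|j|,n)\le C\int_{1/n}^1\sin^2(j\tau/2)\tau^{-2}d\tau$. Hence (b) gives
\[
[g]^2\le C\int_{1/n}^1\|D_\tau g\|_2^2\frac{d\tau}{\tau^2}\le C\rho^2(1+\rho)^{2m-2}.
\]
It is therefore enough to show that all the listed functions lie in $\cA_5$.

\medskip\noindent\emph{Step 2: logarithms.}
Let $\ell$ be even and continuously differentiable on $(0,\pi]$, with $|\lambda\ell'(\lambda)|\le G(\lambda)$. For $2\le k\le r$ and $k\le k'\le\infty$,
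\begin{equation}\label{hardy}
\|\ell-\av\ell\|_k\le C\|G\|_k,\qquad \|D_\tau\ell\|_k\le C\|G\|_{k'}\,\tau^{1/k-1/k'}.
\end{equation}
The first bound is Hardy's inequality for $\int_\lambda^\pi G(x)\,dx/x$. For the second, the range $|\lambda|\ge2\tau$ contributes at most $C\tau\|G/\lambda\|_{L^k(\tau,\pi)}$. The range $|\lambda|<2\tau$ contributes at most $C\|\ell-\ell(3\tau)\|_{L^k(0,3\tau)}\le C\|G\|_{L^k(0,3\tau)}$, again by Hardy's inequality. H\"older's inequality bounds both contributions as claimed.

Put $\ell^+=\av\ell/2+\sum_{j\ge1}\ell_je^{\ii j\lambda}$. The map $\ell\mapsto\ell^+$ commutes with translations and is bounded on $L^k$, by the theorem of M.~Riesz. So \eqref{hardy} holds for $\ell^+$ as well. In this notation
\[
\log a=\chi^+,\qquad \log\beta=-(\log f)^+,\qquad \log\psi=-(\log f-\av{\log f})^+ .
\]

For $j\ge1$, $\partial^j\log f$ is a polynomial in $p_h$ without constant term, multiplied by a power of $d_c\zeta$. The derivative of $p_h$ with respect to $\log s$ is $-2d\,p_h(1-p_h)$, and $p_h\le Cp_ce^{\epsilon|\zeta|/2}$. Consequently
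\[
|\lambda\,\partial_\lambda\partial^j\log f|\le Cw\quad(0\le j\le3),\qquad |\partial^j\log f|\le C(1+w)\quad(1\le j\le3).
\]
The map $h\mapsto\log f$ is smooth into $L^r$ by dominated convergence, so differentiation in $h$ commutes with $\ell\mapsto\ell^+$. By \eqref{hardy}, the functions $\partial^j\log f$, $\partial^j\log\psi$ and $\partial^j\log\beta$ lie in $\cA_1$ for $1\le j\le3$, and $\log\psi$ and $\log\beta$ satisfy (b) with $m=1$.

\medskip\noindent\emph{Step 3: exponentials.}
For complex $A,B$ one has $|e^A-e^B|\le(|e^A|+|e^B|)|A-B|$. Since $\psi$ and $\beta$ are bounded, they lie in $\cA_1$. Their derivatives up to order three then lie in $\cA_4$.

For complex $\upsilon$ with $|\upsilon|\le2h_0$, put $A_\upsilon=a_c\beta_h\exp(\upsilon d_c\zeta^+)$. Thus $a_c\beta_h=A_0$ and $\alpha_h=e^{h_1/2}A_{h_2}$. The function $\zeta^+$ has real part $\zeta/2$ and bounded imaginary part, and $|\alpha_h|^2=p_h$. Hence $|A_\upsilon|\le C\sqrt{p_c}\,e^{2h_0d_c|\zeta|}$. Since $2h_0d_c\le\epsilon$, convexity gives $e^{2h_0d_c|\zeta|}\le1+Cd_ce^{\epsilon|\zeta|}$. Therefore
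\[
|A_\upsilon|\le C(1+w),\qquad d_c|A_\upsilon|\le Cw .
\]
By \eqref{hardy} with $G=Cd_c$ and $k'=\infty$, one has $\|D_\tau\log A_\upsilon\|_k\le Cd_c\tau^{1/k}$ for $2\le k\le r$. H\"older's inequality now gives $\|D_\tau A_\upsilon\|_k\le C\|w\|_r\tau^{1/k-1/r}$ for $2\le k\le r/2$. So $A_\upsilon\in\cA_2$. By Cauchy's integral formula, the same is true of its derivatives in $\upsilon$ for $|\upsilon|\le h_0$.

Every derivative of $\alpha$ or $a_c\beta$ of order at most three is a sum of such functions, each multiplied by a bounded constant and by at most three derivatives of $\log\beta$. It therefore lies in $\cA_5$.
\end{proof}

\begin{lemma}[Trace norms]\label{L:trace}
Let $B_0$ be one of the matrices $W^{-1}-I$, $U'U-I$ and $R=(U'U)^{-1}-I$. Let $g_1,g_2\in\{\psi,a_c\beta\}$, and let $\Phi$ be a contraction that does not depend on $h$. There is an absolute constant $m\ge28$ such that, for $0\le j\le3$,
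\[
\|\partial^j\{T(g_1)'\Phi B_0\Phi'T(g_2)\}\|_{\tr}+\|\partial^j\{\cH(g_1)\cH(g_2)'\}\|_{\tr}+|\partial\log\det W|\le C\rho^2(1+\rho)^m .
\]
With the choice $r=4(m+2)$, which is made throughout, the right side is at most $C(\rho^2+\rho^{r/4})$.
\end{lemma}

\begin{proof}
Put $\Lambda=\rho^2(1+\rho)^{28}$. The trace norm of a product is at most the product of the Frobenius norms. So \eqref{toep} and lemma \ref{L:symb} bound the second term, and also $\|\partial^jH\|_{\tr}$, by $C\Lambda$. The third term equals $|\tr(W^{-1}\partial H)|\le C\Lambda$.

Let $W_t$ be the leading $t\times t$ block of $W$. By lemma \ref{L:filter}, $\|W_t^{-1}\|\le C$. Hence $\|\partial^jW_t^{-1}\|\le C(1+\Lambda)^3$ for all $t$, and $W^{-1}-I=W^{-1}H$ has derivatives of trace norm at most $C\Lambda(1+\Lambda)^3$.

Pad $W_t^{-1}$ with zeros to size $n\times n$, and put $V_t=W_t^{-1}-W_{t-1}^{-1}$ with $W_0^{-1}=0$. Then $V_t=U_t'U_t/r_t$, where $U_t$ is the $t$-th row of $U$ and $UWU'=\diag(r_t)$. By the product rule, $\partial^jV_t$ has rank at most eight. Its trace norm is thus at most $C(1+\Lambda)^3$. Moreover,
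\[
U'U-I=(W^{-1}-I)-\sum_{t=1}^n(1-r_t)V_t,\qquad 1-r_t=H_{tt}+H_t'W_{t-1}^{-1}H_t,
\]
where $H_t$ is the $t$-th column of $H$. For any matrices $A$ and $B$, one has $\sum_t|A_{tt}|\le\|A\|_{\tr}$ and $\sum_t|A_t||B_t|\le\|A\|_F\|B\|_F$. It follows that $\sum_t|\partial^j(1-r_t)|\le C\Lambda(1+\Lambda)^4$, and so
\[
\|\partial^j(U'U-I)\|_{\tr}\le C\Lambda(1+\Lambda)^7 .
\]
Finally, $R=-(U'U)^{-1}(U'U-I)$ and $U'U\ge cI$. So $R$ satisfies a bound of the same form with a larger absolute exponent. By lemma \ref{L:symb}, the factors $T(g_1)$ and $T(g_2)$ and their derivatives add at most $30$ to the exponent of $1+\rho$.
\end{proof}

\end{document}
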